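# One Linear Dependence Is Sufficient for the Universality of Batch Normalization in CNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Burkholz (2024) showed that two frozen random convolutional layers can reproduce a given convolutional layer when only their normalization parameters are adjusted. If the composite weight tensor has $N$ entries and $c_2$ output channels, then $N-c_2+1$ hidden channels suffice for a fixed target, and $N$ suffice for all targets at once. We give a short proof of both bounds from first principles. The hidden channels of the source and the output channels of the target define $N+1$ vectors in an $N$-dimensional space, and the required scales can be read off from a linear dependence among them. The proof needs no elimination, determinant, special weight assignment, or theorem on zeros of polynomials. It gives success probability one without moment assumptions and extends to residual blocks and nonlinear activation functions.

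## 1 Introduction

Batch Normalization (BN) (Ioffe & Szegedy, 2015) equips each channel of a network with a trainable scale and shift. Frankle et al. (2021) found that convolutional networks reach substantial accuracy when nothing else is trained. Giannou et al. (2023) explained this for fully-connected networks by reconstructing each target layer from two random layers. Burkholz (2024) extended the construction to convolutions and reduced its width by also using the scales of the second layer. That two-layer reconstruction, stated in her Theorems 2.2 and 2.3, is the main result of her paper and the subject of this one.

Using both sets of scales makes the reconstruction equations quadratic. The original proof selects a pivot in each output channel and eliminates the outer scales. This leaves a linear system whose matrix mixes source and target weights. The proof then exhibits special weights for which a minor of this matrix is nonzero, and invokes the fact that a nonzero polynomial vanishes only on a null set. Finally, the outer scales are recovered by division.

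All but the last of these steps can be dropped. We split the target into its output channels and put them in one list with the random features. The list is too long to be linearly independent, but it becomes independent when any target channel is removed. Every target channel therefore occurs in the dependence with a nonzero coefficient. The reciprocals of these coefficients are the outer scales.

**Contributions** 1) We prove both width bounds of Burkholz (2024) from one elementary lemma, for arbitrary kernel shapes and independent atomless weights. 2) Our argument also shows that the final division is legitimate, which the original proof does not check. 3) We derive the consequences for residual blocks, nonlinear activations, and targets with several layers. 4) We show by an example that the separate claim about deeper sources (Theorem 2.5 of that paper) needs further hypotheses. The two-layer theorem and universal approximation do not depend on that claim.

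### 1.1 Related Work

**Training only BN** The width bounds, the residual variants, and the treatment of activation functions below are due to Burkholz (2024). The two-layer architecture, and the use of shifts to keep ReLUs in their linear range, appear in Giannou et al. (2023). Both papers establish solvability by treating a determinant as a polynomial in the weights.

**Independence of random tensors** In the fully-connected case, the bound $N$ amounts to the almost sure full rank of a Khatri–Rao product, which goes back to Jiang et al. (2001). Testing one random vector against the span of the others is classical; see Eaton & Perlman (1973) and Malley (1983) on almost sure linear independence. Bhaskara et al. (2014), Anari et al. (2018), and Vershynin (2020) use quantitative forms of this method for rank-one tensors. Our Lemma 2.1 is its qualitative form for convolutions, and we claim no novelty for the method. It is also standard that a minimal linear dependence has no zero coefficient. Our contribution is to apply these two ideas to the features and the target channels together, which makes the smaller width almost as immediate as the larger one.

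## 2 Universal Approximation

Random CNNs with trainable normalization are universal as soon as they can imitate ordinary CNNs layer by layer. We first match one target layer exactly by a source with a linear hidden layer. Activations and further layers are added afterwards. Complete proofs are in the appendix, and none of them relies on a cited result.

### 2.1 Background and Notation

A convolutional layer and a normalization layer act on signals with several channels by

$$
\mathcal C(x)_i=\sum_j W_{ij}*x_j+b_i,\qquad \mathcal N(h)_i=\gamma_i h_i+\beta_i .
$$

Normalization statistics are treated as constants. They and the frozen source biases are absorbed into $\gamma$ and $\beta$. The source is

$$
\mathcal S=\mathcal N^{(2)}\mathcal C^{(2)}\mathcal N^{(1)}\mathcal C^{(1)},
$$

with $c_0$ input, $c_1$ hidden, and $c_2$ output channels. Convolutions have stride one. Inputs are extended by zeros to $\mathbb Z^d$, and hidden channels are evaluated at every position that the second filter reads. Composing two layers thus convolves their filters, as in Burkholz (2024).

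Let $P_1,P_2\subset\mathbb Z^d$ be the finite sets of kernel positions of the two source layers. The composite kernel has positions $P=P_1+P_2$. We put

$$
V=\mathbb R^{c_2\times c_0\times P},\qquad N=\dim V=c_2c_0|P|.
$$

In the notation of Burkholz (2024), $|P|=\dim(k_2,k_1)$. We make two assumptions throughout.

* **Kernel coverage.** The kernel positions of the target $\mathcal C^{(t)}$ lie in $P$. This is condition (i) of the original theorems, as explained in the text following them. Extended by zeros, the target weights form a tensor $T\in V$. The target bias is $b^{(t)}$.
* **Random weights.** The source weights are independent and atomless, meaning that each takes any given value with probability zero. Their distributions may differ and need not have densities or moments.

### 2.2 Matching a Target Layer with Two Source Layers

Hidden channel $J$ has outgoing weights $u_J=(w^{(2)}_{iJp})_{i,p}$ and incoming weights $v_J=(w^{(1)}_{Jjq})_{j,q}$. It contributes the *feature* $Z_J=Z(u_J,v_J)\in V$, where

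$$
Z(u,v)_{ijk}=\sum_{p+q=k}u_{ip}v_{jq}.
$$

Different hidden channels share no weights, so the features are independent random tensors. With $\beta^{(1)}=0$ and $\beta^{(2)}=b^{(t)}$, the source equals the target provided that

$$
\gamma^{(2)}_i\sum_J\gamma^{(1)}_J\,(Z_J)_{ijk}=T_{ijk}\qquad\text{for all }i,j,k. \tag{1}
$$

Let $T_i\in V$ agree with $T$ in output channel $i$ and vanish in the other output channels. To solve (1), it is enough to find a relation

$$
\sum_J g_JZ_J=\sum_{i=1}^{c_2}a_iT_i \tag{2}
$$

in which no $a_i$ is zero. We can then take $\gamma^{(1)}_J=g_J$ and $\gamma^{(2)}_i=1/a_i$. A nontrivial relation exists as soon as (2) involves $N+1$ tensors. The next lemma ensures that it cannot omit any $T_i$.

**Lemma 2.1** (Basis completion). *Let $A_1,\dots,A_r\in V$ be fixed and linearly independent, where $r\ge0$ and $c_1\ge N-r$. Then $A_1,\dots,A_r,Z_1,\dots,Z_{N-r}$ is almost surely a basis of $V$.*

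The cases $r=c_2-1$ and $r=0$ give the two width bounds.

**Theorem 2.2** (One target). *Fix a target layer and let $c_1\ge N-c_2+1$. Almost surely, (1) has a solution, so the normalization parameters can be chosen such that $\mathcal S=\mathcal C^{(t)}$. The same holds for a random target that is independent of the source weights.*

**Theorem 2.3** (All targets). *Let $c_1\ge N$. Almost surely, (1) has a solution with $\gamma^{(2)}=\mathbf 1$ for every target simultaneously.*

**How does this relate to the original linear system?** Burkholz (2024) phrases Theorem 2.2 as the existence of a nonzero solution of $M\gamma^{(1)}=0$, for targets with nonzero output channels. Write $Y=\sum_Jg_JZ_J$ and let $(j_i,k_i)$ be the pivot of channel $i$. The entries of $Mg$ are

$$
Y_{ijk}-\frac{T_{ijk}}{T_{ij_ik_i}}\,Y_{ij_ik_i}.
$$

Our relation gives $Y_{ijk}=a_iT_{ijk}$, so $Mg=0$ and $g\ne0$. Theorem 2.2 therefore includes that formulation.

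The condition $a_i\neq0$ is essential, since a nonzero solution of $Mg=0$ does not by itself give a reconstruction. For example, $Z_1=Z_2=(0,1)$ and $T=(1,0)$ give $M=(1,1)$, although (1) has no solution. Our proof shows that such failures have probability zero.

**Residual blocks.** Let a skip connection have a fixed weight tensor $R\in V$. If it is added after $\mathcal N^{(2)}$, we apply either theorem to $T-R$. If it is added before $\mathcal N^{(2)}$, the left side of (2) gains the term $R$. The same widths still suffice (Appendix A.4).

### 2.3 Nonlinear Activation Functions

Now let $\mathcal S_\phi=\mathcal N^{(2)}\mathcal C^{(2)}\phi\,\mathcal N^{(1)}\mathcal C^{(1)}$. Following Burkholz (2024), the first normalization moves the hidden signal to a region where $\phi$ is nearly affine, and the second undoes this change. We include the argument for completeness.

**Theorem 2.4** (Nonlinear hidden layer). *Let $\tilde\gamma^{(1)},\tilde\gamma^{(2)}$ solve (1), let $\rho>0$ and $\epsilon\ge0$, and set*

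$$
Q_1=\rho\max_J|\tilde\gamma^{(1)}_J|\sum_{j,q}|w^{(1)}_{Jjq}|,\qquad
Q_2=\max_i|\tilde\gamma^{(2)}_i|\sum_{J,p}|w^{(2)}_{iJp}|.
$$

*Suppose that $s,b,m,c\in\mathbb R$ satisfy $ms\ne0$ and*

$$
Q_2\,\bigl|\phi(sz+b)-(msz+mb+c)\bigr|\le\epsilon|ms|\qquad\text{for }|z|\le Q_1. \tag{3}
$$

*Then some choice of normalization parameters gives $\|\mathcal S_\phi(x)-\mathcal C^{(t)}(x)\|_\infty\le\epsilon$ whenever $\|x\|_\infty\le\rho$.*

The original statement has $\rho=1$ and prints a maximum over kernel positions in $Q_2$. We use the sum, which its error estimate also requires. The two constants differ by a factor of at most $|P_2|$.

Suppose that $\phi$ has a nonzero derivative $m$ at some point $b$, and put $c=\phi(b)-mb$. The left side of (3) is then $o(s)$ as $s\to0$, uniformly for $|z|\le Q_1$, so every $\epsilon>0$ is attainable. This covers tanh and sigmoids. If $\phi$ is moreover affine near $b$, as ReLUs and LeakyReLUs are for $b>0$, then $\epsilon=0$ is attainable.

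### 2.4 The Role of Depth

**Several target layers.** Replacing every target layer by a two-layer block gives the universal approximation statement.

**Corollary 2.5** (Universal approximation). *Fix a target CNN with continuous activations. Replace each convolutional layer by a random block $\mathcal S_\phi$ that meets the conditions of Theorem 2.2, where $\phi$ has a nonzero derivative at some point. Almost surely, adjusting only the normalization parameters approximates the target arbitrarily well, uniformly on $\|x\|_\infty\le1$.*

**Can more source layers replace width?** Theorem 2.5 of Burkholz (2024) asserts that $L$ random linear layers whose composite kernel covers the target can represent it with high probability if

$$
\sum_{l=1}^Lc_l\ge c_Lc_0\dim(k_1,\dots,k_L)+L\qquad\text{and}\qquad c_l\ge c_0\ \text{ for all }l. \tag{4}
$$

These conditions permit a bottleneck before the last layer that no amount of earlier width can overcome.

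**Proposition 2.6** (A bottleneck). *Take $L=3$, kernels of size one, and widths $(c_0,c_1,c_2,c_3)=(2,n,2,3)$ with $n\ge4$. Then (4) holds, but the target with rows $(1,0),(1,0),(0,1)$ is almost surely not representable.*

## 3 Reconstruction

### 3.1 Algorithm

The proof of Theorem 2.2 is constructive. For a target with nonzero output channels, form the matrix with columns $Z_1,\dots,Z_{N-c_2+1},-T_1,\dots,-T_{c_2}$ and compute a nonzero null vector $(g,a)$. Use $g$ as the inner scales and the reciprocals of the entries of $a$ as the outer scales. This is a statement about exact arithmetic, and we make no claim about numerical conditioning.

### 3.2 A Worked Example

Let $c_0=c_2=2$ with kernels of size one. Then $N=4$, and Theorem 2.2 calls for three hidden channels. For illustration, take $u_1=v_1=(1,0)$, $u_2=v_2=(0,1)$, and $u_3=v_3=(1,1)$. For the target with rows $(1,2)$ and $(3,4)$, the dependence is

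$$
-3Z_1+2Z_2+6Z_3=\begin{pmatrix}3&6\\6&8\end{pmatrix}=3T_1+2T_2 .
$$

Hence $\gamma^{(1)}=(-3,2,6)$ and $\gamma^{(2)}=(1/3,1/2)$.

These three features span the symmetric matrices. They cannot represent the target with rows $(1,1)$ and $(0,1)$, because no rescaling of its rows by nonzero factors is symmetric. This illustrates why Theorem 2.2 fixes the target before the source is drawn.

## 4 Conclusions

The expressiveness of normalization layers follows from a dimension count. Each random hidden channel adds one dimension to any proper subspace chosen independently of it. The outer scales supply $c_2$ further directions, namely the output channels of the target. A dependence appears when the total reaches $N+1$, which explains the width $N-c_2+1$. For deeper sources, Proposition 2.6 shows that the position of narrow layers matters as well as the number of parameters.

## A Appendix

Sections A.1–A.3 contain the entire proof of the main result. The remaining sections concern its extensions.

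### A.1 Proof of Lemma 2.1

*Statement.* Fixed linearly independent tensors $A_1,\dots,A_r$ and the features $Z_1,\dots,Z_{N-r}$ almost surely form a basis of $V$.

*Proof.* If a random vector $\xi$ has independent atomless entries and $y\neq0$ is fixed, then

$$
y^\top\xi\ne0\quad\text{almost surely.} \tag{5}
$$

Indeed, pick $l$ with $y_l\ne0$ and condition on the other entries of $\xi$. Only one value of $\xi_l$ makes the sum zero.

For $1\le J\le N-r$, condition on the weights of the first $J-1$ hidden channels. This does not change the law of $(u_J,v_J)$. The tensors $A_1,\dots,A_r,Z_1,\dots,Z_{J-1}$ are now fixed and fewer than $N$, so some nonzero linear form $\lambda$ vanishes on all of them. By bilinearity, $\lambda(Z(u,v))=u^\top Bv$ for a matrix $B$. We have $B\ne0$, because every coordinate tensor of $V$ is a value of $Z$:

$$
e_{i,j,p+q}=Z(e_{ip},e_{jq}).
$$

Applying (5) to a nonzero row of $B$ gives $Bv_J\ne0$ almost surely. Applying it again, conditionally on $v_J$, gives $\lambda(Z_J)=u_J^\top Bv_J\ne0$ almost surely. Thus each $Z_J$ almost surely lies outside the span of its predecessors in the list. $\square$

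### A.2 Proof of Thm. 2.2

*Statement.* For a fixed target and $c_1\ge n:=N-c_2+1$, Eq. (1) almost surely has a solution.

*Proof.* Suppose first that all $T_i$ are nonzero. They have disjoint supports and are therefore linearly independent. Consider the $N+1$ tensors

$$
T_1,\dots,T_{c_2},Z_1,\dots,Z_n. \tag{6}
$$

By Lemma 2.1, applied $c_2$ times with $r=c_2-1$, almost surely the removal of any one $T_i$ leaves a basis. Since $\dim V=N$, the full list satisfies a nontrivial relation

$$
\sum_{J=1}^ng_JZ_J=\sum_{i=1}^{c_2}a_iT_i .
$$

No $a_i$ is zero, as this would otherwise be a nontrivial relation within a basis. Set $\gamma^{(2)}_i=1/a_i$, and set $\gamma^{(1)}_J=g_J$ for $J\le n$ and $\gamma^{(1)}_J=0$ for $J>n$. Reading the relation in output channel $i$ gives (1).

If some output channels of $T$ vanish, fill them with fixed nonzero entries, solve for this target, and reset their scales $\gamma^{(2)}_i$ to zero. For an independent random target, condition on the target. $\square$

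### A.3 Proof of Thm. 2.3

*Statement.* For $c_1\ge N$, almost surely (1) has a solution with $\gamma^{(2)}=\mathbf 1$ for every $T\in V$.

*Proof.* By Lemma 2.1 with $r=0$, the features $Z_1,\dots,Z_N$ almost surely form a basis. This event does not involve the target. Take the coordinates of $T$ in this basis as the first $N$ inner scales, and set the others to zero. $\square$

### A.4 Proof for Residual Blocks

*Statement.* Both width bounds hold when a skip connection with tensor $R\in V$ is added before $\mathcal N^{(2)}$.

*Proof.* For $c_1\ge N$, take $\gamma^{(2)}=\mathbf 1$ and expand $T-R$ in the features. For the smaller width, treat zero channels as in A.2 and let $(g,a)$ be the relation found there. The list (6) spans $V$, so there are $g',a'$ with

$$
R+\sum_Jg'_JZ_J=\sum_ia'_iT_i .
$$

The pair $(g'+tg,\,a'+ta)$ satisfies the same equation for every $t\in\mathbb R$. Choose $t$ different from the finitely many numbers $-a'_i/a_i$. Then $\gamma^{(1)}_J=g'_J+tg_J$ and $\gamma^{(2)}_i=1/(a'_i+ta_i)$ reproduce the target. $\square$

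### A.5 Proof of Thm. 2.4

*Statement.* Under (3), $\mathcal S_\phi$ can approximate the target within $\epsilon$ on $\|x\|_\infty\le\rho$.

*Proof.* Put $\psi(z)=(\phi(sz+b)-mb-c)/(ms)$ and $h_J=\tilde\gamma^{(1)}_J\sum_jW^{(1)}_{Jj}*x_j$. Then $\|h_J\|_\infty\le Q_1$. Choose

$$
\gamma^{(1)}_J=s\tilde\gamma^{(1)}_J,\quad
\beta^{(1)}_J=b,\quad
\gamma^{(2)}_i=\frac{\tilde\gamma^{(2)}_i}{ms},\quad
\beta^{(2)}_i=b^{(t)}_i-\gamma^{(2)}_i(mb+c)\sum_{J,p}w^{(2)}_{iJp}.
$$

Substitution gives

$$
\mathcal S_\phi(x)_i=\tilde\gamma^{(2)}_i\sum_JW^{(2)}_{iJ}*\psi(h_J)+b^{(t)}_i .
$$

By (1), $\mathcal C^{(t)}(x)_i$ is the same expression with $h_J$ in place of $\psi(h_J)$. The two differ by at most $Q_2\sup_{|z|\le Q_1}|\psi(z)-z|$, which is at most $\epsilon$ by (3). $\square$

### A.6 Proof of Cor. 2.5

*Statement.* Layerwise replacement almost surely allows arbitrarily good uniform approximation of a fixed target CNN.

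*Proof.* Almost surely, Theorem 2.2 succeeds for all of the finitely many layers. We work on this event and use induction on the layers.

Suppose that, along a sequence of parameter choices, the input of block $l$ converges uniformly to the input of target layer $l$. This is trivial for $l=1$. The target's intermediate signals are bounded, so both inputs eventually have supremum norm at most some $\rho$. By Theorem 2.4, we can let block $l$ converge to the target convolution uniformly on this ball. That convolution is Lipschitz, so the pre-activations converge uniformly. The subsequent activation is uniformly continuous on bounded intervals, so the outputs converge uniformly as well. $\square$

### A.7 Proof of Prop. 2.6

*Statement.* Widths $(2,n,2,3)$ with $n\ge4$ satisfy (4), but almost surely cannot represent the matrix $T$ with rows $(1,0),(1,0),(0,1)$.

*Proof.* All widths are at least $2$, and $n+5\ge3\cdot2+3$, so (4) holds. For any choice of normalization parameters, the linear part of the source is $\operatorname{diag}(\gamma^{(3)})W^{(3)}B$ for some $2\times2$ matrix $B$. Suppose that it equals $T$. Since $T$ has rank two, $B$ is invertible. Since $T$ has no zero row, no $\gamma^{(3)}_i$ is zero. The first two rows of $T$ coincide, so the first two rows of $W^{(3)}$ are parallel:

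$$
w^{(3)}_{11}w^{(3)}_{22}-w^{(3)}_{12}w^{(3)}_{21}=0 .
$$

The first row of $W^{(3)}$ is almost surely nonzero. Conditionally on it, this equation has probability zero by (5). $\square$
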